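\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smn}{s_{\min}}
\newcommand{\bmn}{b_{\min}}
\newcommand{\bmx}{b_{\max}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\LL}[1]{\|#1\|_{L^2}}

\title{Stochastic Gradient Descent Learns State Equations with\\ ReLU Activations, Few Inputs and Short Trajectories}
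\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider recovering the weights of the system $h_{t+1}=\phi(Ah_t+Bu_t)$, with $n$ states and $p$ Gaussian inputs, by running stochastic gradient descent (SGD) on the squared loss of one trajectory. Oymak proved linear convergence under three requirements: the slope of $\phi$ is bounded below, $p\ge n$, and the trajectory is longer than $n+p$ times a mixing time times a squared condition number. We relax all three for the same algorithm. First, we give an explicit rate for every trajectory length above $n+p$. Where the earlier theorem applies, this rate is faster by a factor of order $n$ or more. Second, SGD from a small random initialization converges linearly for ReLU. The sample size is governed by the firing rate of the least active neuron, and we show that no method can avoid this parameter. Third, the kink of the activation can replace missing inputs. For leaky ReLU networks with moderate recurrent weights, $O(\log n)$ inputs give sample size and iteration count nearly linear in $n$, whereas the linear system with the same weights can need $e^{\Omega(n/\log n)}$ iterations.
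\end{abstract}

\section{Introduction}
Models of speech, text and controlled physical processes must carry information from one time step to the next. A recurrent neural network (RNN) does this through the state equation
\begin{align}
h_{t+1}=\phi(Ah_t+Bu_t),\label{state}
\end{align}
where $h_t\in\R^n$ is the state, $u_t\in\R^p$ is the input, and $\phi$ acts on each entry. A basic question is when SGD recovers $A$ and $B$ from one trajectory of length $N$.

Oymak \cite{oymak} answered it for Gaussian inputs when $\|A\|<1$, $p\ge n$ and $1\ge\phi'\ge\beta>0$. Let $\rho$ be his bound on the condition number of the state covariance, and let $L=1+\log(cn\rho)/\log(1/\|A\|)$. His main theorem states that
\begin{align}
N\gtrsim L\rho^2(n+p)\ \text{ samples}\qquad\text{and}\qquad O\Big(\frac{\rho^2n(n+p)}{\beta^4}\log\frac1\eps\Big)\ \text{ iterations}\label{old}
\end{align}
give relative error $\eps$. The theorem excludes ReLU, which is posed as an open problem in \cite{oymak}. It also excludes every network with more neurons than inputs.

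\medskip
\noindent{\bf Contributions:} We keep the model, the loss and the algorithm of \cite{oymak}, and prove the following.
\begin{itemize}
\item For $\beta>0$ and $p\ge n$, SGD converges at an explicit linear rate for every $N>n+p$. Under the sample size in \eqref{old}, the iteration count falls by a factor $n\rho/\beta^2$ (Theorem \ref{main}).
\item For ReLU, SGD converges linearly from a small random initialization (Theorem \ref{relu}). Let $q$ be the smallest firing rate. For well-conditioned systems, $(n+p)(2/q)^{O(1)}$ samples suffice, and every method needs $\Omega((n+p)/q)$ (Theorem \ref{lower}).
\item For ReLU and leaky ReLU, the condition $p\ge n$ can be replaced by angular separation of the rows of $B$. The cost depends on how often the neurons come near the kink (Theorem \ref{few} and Corollary \ref{fewrelu}). No such result holds for the linear activation (Theorem \ref{linear}).
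\end{itemize}

\subsection{Related Work}
\noindent{\bf Dynamical systems:} Bahmani and Romberg \cite{bahmani} estimate \eqref{state} by a convex program and allow heavier-tailed inputs. They need a strongly monotone activation and $p\ge n$, and their sample size contains a mixing time. Several works study models with noise added after the activation \cite{sattar,foster,kowshik,ziemann}, where the noise excites every state directly. In that setting, Kowshik et al.\ \cite{kowshik} remove the mixing time for slopes bounded below, with a trajectory length of order $n$ times a logarithm. For ReLU, the recovery bound of Foster et al.\ \cite{foster} is exponential in the dimension, and \cite{kowshik} shows that this is unavoidable in the worst case. Our ReLU bounds hold system by system, and so separate the easy systems from the hard ones. For linear systems, Simchowitz et al.\ \cite{simchowitz} replaced mixing by martingale small-ball estimates, an idea we use. Tsiamis and Pappas \cite{tsiamis} showed that linear systems with few inputs can be exponentially hard to learn, and Theorem \ref{linear} is a simple instance of their mechanism.

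\noindent{\bf Neural networks:} Gradient methods learn a single ReLU under Gaussian or well-spread inputs \cite{mahdi,yehudai}. The closest work to our ReLU analysis is that of Vardi, Yehudai and Shamir \cite{vardi}. We borrow two of their ideas: a small random initialization has lower loss than the origin, and such a loss forces the true and learned neurons to fire together. They treat population gradient descent for inputs with bounded marginal densities. A ReLU state has atoms on the coordinate hyperplanes, and we must also handle dependent samples and stochastic updates. For systems with few inputs, we adapt the Hermite expansion used in \cite{moderate} to bound kernel eigenvalues of feedforward networks.

\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\smn$ for the smallest singular value, and $\Sigma[\cdot]$ for covariance. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. We set $d=n+p$. The rows of $A$ and $B$ are $a_i$ and $b_i$. The smallest and largest of the norms $\|b_i\|$ are $\bmn$ and $\bmx$.

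\medskip
\noindent{\bf Setup:} Throughout, $h_0=0$, the inputs are i.i.d.\ $\Nn(0,I_p)$, and $\bmn>0$. States and inputs are observed. For a scaling $\mu>0$, put
\[
x_t=(\mu h_t,u_t)\in\R^d,\qquad y_t=h_{t+1},\qquad \Theta_\star=[\mu^{-1}A~~B],\qquad \Sh=\frac1N\sum_{t=1}^Nx_tx_t^T,
\]
so that $y_t=\phi(\Theta_\star x_t)$. For a finite set $T$ of times, let $\|f(x)\|_T^2=|T|^{-1}\sum_{t\in T}f(x_t)^2$. We write $\|\cdot\|_N$ when $T=\{1,\dots,N\}$.

\medskip
\noindent{\bf Approach:} Algorithm \ref{alg} is the algorithm of \cite{oymak}. It runs SGD with a constant learning rate on the average of the losses $\Lc_t(\Theta)=\frac12\|y_t-\phi(\Theta x_t)\|^2$. The update of one row of $\Theta$ does not involve the other rows.

\begin{algorithm}[h]\caption{SGD for the state equation \cite{oymak}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Given:} data $(x_t,y_t)_{t=1}^N$, learning rate $\eta$, and $\Theta_0=[\mu^{-1}A_0~~B_0]$.
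\For{$\tau=0,1,2,\dots$}
\State Draw $t_\tau$ uniformly from $\{1,\dots,N\}$ and set $\Theta_{\tau+1}=\Theta_\tau-\eta\nabla\Lc_{t_\tau}(\Theta_\tau)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Preliminaries}
\begin{definition}[Activations]
For $0\le\beta\le1$, we call $\phi$ $\beta$-increasing if $\phi(0)=0$ and all its difference quotients lie in $[\beta,1]$. At a point of non-differentiability we set $\phi'=\beta$. The leaky ReLU is $\max(\beta z,z)$, and ReLU is the case $\beta=0$.
\end{definition}
All our activations are of this kind. The size of the state is measured by
\[
G_t=\|B\|\Big(\sum_{j=0}^{t-1}\|A\|^{2j}\Big)^{1/2},\qquad \Lambda=\frac{\|B\|}{1-\|A\|},\qquad \Lambda_F=\frac{\|B\|_F}{1-\|A\|},
\]
where the last two require $\|A\|<1$. In that case the system has a stationary state $h_\infty$ (Lemma \ref{basic}). When $\beta=0$ or $p<n$, we also need to know where each neuron operates relative to the kink.

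\begin{definition}[Activity parameters]
Let $\|A\|<1$ and $m_i=a_i^Th_\infty/\|b_i\|$. The firing rate and the crossing rate are
\[
q=\min_i\E\Phi(m_i),\qquad \omega=\min_i\E e^{-m_i^2}.
\]
The fluctuation parameter $\kappa\ge1$ is any number such that $\E e^{\lambda(m_i-\E m_i)}\le e^{\kappa^2\lambda^2/2}$ for all $i$ and all real $\lambda$.
\end{definition}
For ReLU, $q$ is the stationary probability that the least active neuron is positive. The next lemma bounds these parameters for two natural classes of weights.

\begin{lemma}[Size of the parameters]\label{params}
If $\|A\|<1$, then $q\ge c\,\omega$, and $\kappa=\Lambda/\bmn$ is admissible. Now suppose $\bmx\le2\bmn$.
\begin{itemize}
\item[(a)] If $\|A\|<1$ and $\sum_j|A_{ij}|\le1/2$ for all $i$, then $\omega\ge e^{-4}$, and $\kappa=2$ is admissible.
\item[(b)] If $n\ge2$ and $A$ has i.i.d.\ $\Nn(0,\alpha^2/n)$ entries with $\alpha\le1/4$, then $\|A\|\le3/4$ and $\omega\ge n^{-C\alpha^2}$ with probability at least $1-1/n-e^{-n/2}$.
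\end{itemize}
\end{lemma}

Let $Q_{ij}=b_i^Tb_j/(\|b_i\|\|b_j\|)$. For an integer $k\ge1$, we say that $B$ is \emph{$k$-separated} if $\sum_{j\ne i}|Q_{ij}|^k\le1/2$ for all $i$. If the lines spanned by the rows make pairwise angles at least $\Delta$, then $k=\lceil2\Delta^{-2}\log(2n)\rceil$ works, because $\cos\Delta\le e^{-\Delta^2/2}$. Separation is therefore possible for every $p\ge2$.

\begin{lemma}[State covariance]\label{cov}
Let $\phi$ be ReLU and $\|A\|<1$.
\begin{itemize}
\item If $p\ge n$, then $\Sigma[h_\infty]\succeq q^2\smn(B)^2I_n$.
\item If $B$ is $k$-separated, then $\Sigma[h_\infty]\succeq c\,\omega k^{-3/2}\bmn^2I_n$, whatever the value of $p$.
\end{itemize}
\end{lemma}

\subsection{Learning from a Single Trajectory}
Our first theorem contains the setting of \cite{oymak}. In the convergence bounds, expectations are over the SGD indices.

\begin{theorem}[Main result for $\beta>0$]\label{main}
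Let $\phi$ be $\beta$-increasing with $\beta>0$, let $B$ have rank $n$, and let $A$ be arbitrary. Take any $N>d$ and any $G\ge G_N$, and set
\[
\rho=\Big(\frac{G}{\beta\smn(B)}\Big)^2,\qquad \chi=\Big(\frac{N}{N-d}\Big)^2,\qquad \mu=\frac1G,\qquad\eta=\frac1{256d}.
\]
With probability at least $1-Ne^{-100d}-3e^{-N}$, for all $\Theta_0$ and all $\tau\ge0$,
\[
\E\|\Theta_\tau-\Theta_\star\|_F^2\le\Big(1-\frac{\beta^2}{(C\rho)^\chi\, d}\Big)^\tau\|\Theta_0-\Theta_\star\|_F^2 .
\]
\end{theorem}
When $\|A\|<1$, the choice $G=G_\infty$ gives exactly the $\rho$ and $\mu$ of \cite{oymak}.

\medskip
\noindent{\bf Sample complexity:} Fewer than $d$ equations cannot determine a row of $\Theta_\star$, so the range $N>d$ is optimal up to one sample. For $N\ge4d$ we have $\chi\le1+4d/N\le2$. Hence $N=4d$ already improves the iteration count in \eqref{old} by a factor of order $n/\beta^2$, and $N\ge4d\log(e\rho)$ gives $(C\rho)^\chi=O(\rho)$.

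\noindent{\bf Computational complexity:} In the last regime, $O(\rho\beta^{-2}d\log\frac1\eps)$ iterations suffice. A count linear in $d$ was obtained in \cite{oymak} only for odd activations, with $\rho^2\beta^{-4}$ in place of $\rho\beta^{-2}$. The dependence on $d$ is optimal. Indeed, one step moves each row along a single vector, so averaging over the direction of the initial error shows that no contraction factor below $1-1/d$ holds for all $\Theta_0$.

\medskip
For ReLU, a neuron that is inactive on every sample receives no gradient. The initialization can therefore no longer be arbitrary.

\begin{theorem}[Main result for ReLU]\label{relu}
Let $\phi$ be ReLU and $\|A\|<1$. Suppose $\Sigma[h_\infty]\succeq\gamma I_n$ with $0<\gamma\le\bmn^2$; if $B$ has rank $n$, one may take $\gamma=q^2\smn(B)^2$. Fix $\Gamma\ge2\Lambda^2/(q\gamma)$ and $\xi\in(0,1)$, and put $K=\Gamma^{C\kappa^2}$. Let
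\[
N\ge Kd,\qquad\mu=\frac1\Lambda,\qquad0<\eta\le\frac{\Gamma^{-C}}{n(d+\log N)\log(en/\xi)}.
\]
Set $A_0=0$ and draw the rows of $B_0$ uniformly from the sphere of radius $\Lambda\Gamma^{-C_1}$. With probability at least $1-e^{-100d}-8e^{-N/K}-ne^{-p/8}$ over the data and $B_0$, there is an event $\Ec$ for the SGD indices with $\Pro(\Ec)\ge1-\xi$ such that, for all $\tau\ge0$,
\[
\E\big[\|\Theta_\tau-\Theta_\star\|_F^2\,\one_\Ec\big]\le(1-\eta/K)^\tau\|\Theta_0-\Theta_\star\|_F^2 .
\]
The term $ne^{-p/8}$ can be dropped if the rows of $B_0$ are instead fixed vectors of the same norm, the $i$th making an angle at most $2\pi/3$ with $b_i$.
\end{theorem}

Some dependence on $q$ is forced for each individual system.

\begin{theorem}[Necessity of the firing rate]\label{lower}
Let $\phi$ be ReLU and $\|A\|<1$. The probability that $\Theta_\star$ is the only solution of the equations $y_t=\phi(\Theta x_t)$, $1\le t\le N$, is at most $(Nq+\sqrt n\,\Lambda^2/\bmn^2)/d$.
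\end{theorem}

Consider systems with $p\ge n$, bounded $\Lambda/\smn(B)$, and $n$ large. Any method needs $N\ge d/(4q)$ for the weights to be determined with probability $1/2$, and SGD succeeds with $N=d(2/q)^{O(1)}$. Thus, if $O(d)$ samples determine the weights, then SGD finds them from $O(d)$ samples. If polynomially many samples determine them, then SGD finds them with polynomially many samples and iterations. Lemma \ref{params} puts class (a) in the first case and class (b) in the second.

\section{Main Ideas and Proof Strategy}
The optimization argument is deterministic in the data and concerns one row at a time. For a row $\theta$ with target $\theta_\star$, define the root loss $\ell_N(\theta)=\|\phi(\theta^Tx)-\phi(\theta_\star^Tx)\|_N$.

\begin{theorem}[Deterministic convergence]\label{det}
Suppose $\|x_t\|^2\le R$ for all $t$, and let $\theta_\tau$ be the SGD iterates of one row.
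\begin{itemize}
\item[(a)] If $\phi$ is $\beta$-increasing, $\Sh\succeq\gamma_-I$ and $\eta\le1/R$, then $\E\|\theta_\tau-\theta_\star\|^2\le(1-\eta\beta^2\gamma_-)^\tau\|\theta_0-\theta_\star\|^2$.
\item[(b)] Let $\phi$ be ReLU and $\Sh\preceq\gamma_+I$. Fix $\delta>0$, $\lambda\ge1$ and a positive $r\ge\|\theta_0-\theta_\star\|$, and put
\[
\Sc=\{\theta:\|\theta-\theta_\star\|\le r,\ \ell_N(\theta)\le\ell_N(\theta_0)+\delta\}.
\]
Suppose that every $\theta\in\Sc$ satisfies
\begin{align}
\frac1N\sum_{t=1}^N\big((\theta-\theta_\star)^Tx_t\big)^2\,\one\{\theta^Tx_t>0,\ \theta_\star^Tx_t>0\}\ge\gamma_-\|\theta-\theta_\star\|^2,\label{overlap}
\end{align}
and that $\eta R\lambda\le\min\{1/4,\ \delta^2/(64\gamma_+r^2)\}$. Then the event $\Ec$ that all iterates lie in $\Sc$ has probability at least $1-e^{-\lambda}$, and $\E[\|\theta_\tau-\theta_\star\|^2\one_\Ec]\le(1-\eta\gamma_-)^\tau\|\theta_0-\theta_\star\|^2$.
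\end{itemize}
\end{theorem}

Part (a) is the randomized Kaczmarz argument \cite{strohmer}. It does not involve $\|\Sh\|$, which can be of order $n$ when the state has nonzero mean. This is how the factor $n$ in \eqref{old} is saved. To bound $\Sh$ from below for every $N>d$, we use the fact that $w^Tx_t$ has a bounded density given the past, together with a net whose error depends only on $\tr\Sh$.

Part (b) rests on the observation that the ReLU loss is a smooth function plus a concave one, so the usual descent inequality survives the kink. Moreover, the total squared length of the steps is bounded on every sample path. A supermartingale then keeps the loss low for all time; see \cite{shortest} for a related way of confining SGD.

The main task for ReLU is to verify \eqref{overlap}. A loss below that of the origin makes the two neurons fire together with positive probability. However, $(\theta-\theta_\star)^Tx$ could vanish on most of this event, since the state has atoms. In that situation, we use the Gaussian Poincar\'e inequality to find states on which the error is of intermediate size. From such a state, a fresh input can switch both neurons on (Lemma \ref{land}). Concentration of the entire trajectory transfers this bound to the sample.

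\section{Learning Systems with Few Inputs}
When $p<n$, the vector $Bu_t$ lies in a proper subspace. With the linear activation, some directions of the state are then barely excited.

\begin{theorem}[Linear systems are slow]\label{linear}
Let $\phi(z)=z$ and $j=\lfloor(n-1)/p\rfloor$. For all $A,B,\mu$ there is $\Theta_0\ne\Theta_\star$ such that, for every $N$, every trajectory and every $\eta\le1/\max_{1\le t\le N}\|x_t\|^2$,
\[
\E\|\Theta_\tau-\Theta_\star\|_F^2\ge(1-2\tau\|A\|^{2j})\|\Theta_0-\Theta_\star\|_F^2 .
\]
\end{theorem}

A kink changes this. It creates Hermite components of high degree, and these are nearly uncorrelated across neurons whose input weights are separated.

\begin{theorem}[Leaky ReLU with few inputs]\label{few}
Let $\phi$ be the leaky ReLU with $0<\beta<1$, let $\|A\|<1$, and let $B$ be $k$-separated. Set
\[
\rho_k=\frac{k^{3/2}\Lambda_F^2}{(1-\beta)^2\,\omega\, n\,\bmn^2},\qquad\mu=\frac{\sqrt n}{\Lambda_F},\qquad\eta=\frac1{25d\log N}.
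\]
If $N\ge\max\{3,\,C\rho_kd\log^2N\}$, then with probability at least $1-1/N$, for all $\Theta_0$ and all $\tau\ge0$,
\[
\E\|\Theta_\tau-\Theta_\star\|_F^2\le\Big(1-\frac{c\beta^2}{\rho_k\,d\log N}\Big)^\tau\|\Theta_0-\Theta_\star\|_F^2 .
\]
\end{theorem}

\begin{corollary}[ReLU with few inputs]\label{fewrelu}
If $\phi$ is ReLU, $\|A\|<1$ and $B$ is $k$-separated, then Theorem \ref{relu} applies with $\Gamma=Ck^{3/2}\Lambda^2/(\omega\bmn)^2$.
\end{corollary}

For example, fix $0<\beta<1$ and let $B$ have i.i.d.\ standard normal entries with $p=\lceil C\log n\rceil$. With high probability $\bmx\le2\bmn$ and $|Q_{ij}|\le1/2$ for $i\ne j$, so $k=O(\log n)$. Let $A$ have spectral norm and absolute row sums at most $1/2$. Then the leaky ReLU system is learned from $O(n\log^{7/2}n)$ samples in $O(n\log^{5/2}n\log\frac1\eps)$ iterations. For ReLU both counts are polynomial in $n$. The linear system with the same weights needs $e^{\Omega(n/\log n)}$ iterations from some initial points. If $A$ is Gaussian as in Lemma \ref{params}(b), the leaky ReLU counts grow by a factor $n^{O(\alpha^2)}$. Even $p=2$ gives polynomial counts for leaky ReLU when the rows of $B$ are unit vectors spanning equally spaced lines.

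\section{Conclusions}
SGD recovers the state equation from almost the shortest possible trajectory when the slope is bounded below. It also succeeds for ReLU and for networks with far more neurons than inputs. Several questions remain.
\begin{itemize}
\item {\bf Sharp ReLU bounds:} Theorems \ref{relu} and \ref{lower} differ in the power of $q$. The ReLU learning rate also keeps the factor $1/n$ that Theorem \ref{main} removes for $\beta>0$.
\item {\bf ReLU with very few inputs:} For $p$ of order $\log n$, our ReLU sample size is polynomial. We do not know whether it can be made nearly linear.
\item {\bf Observation model:} We assume Gaussian inputs and exact observation of the state. Noisy or hidden states are not covered.
\end{itemize}

{\small
\begin{thebibliography}{99}
\bibitem{bahmani} S. Bahmani and J. Romberg. Convex programming for estimation in nonlinear recurrent models. \emph{JMLR}, 2020.
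\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{foster} D. Foster, A. Rakhlin and T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. \emph{L4DC}, 2020.
\bibitem{klartag} B. Klartag and G. Livshyts. The lower bound for Koldobsky's slicing inequality via random rounding. arXiv:1810.06189.
\bibitem{kowshik} S. Kowshik, D. Nagaraj, P. Jain and P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. \emph{NeurIPS}, 2021.
\bibitem{livshyts} G. Livshyts. The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding. arXiv:1811.07038.
\bibitem{oymak} S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. \emph{COLT}, 2019. arXiv:1809.03019.
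\bibitem{shortest} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML}, 2019.
\bibitem{moderate} S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{rv} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}, 2015.
\bibitem{sattar} Y. Sattar and S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. \emph{JMLR}, 2022.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem{mahdi} M. Soltanolkotabi. Learning ReLUs via gradient descent. \emph{NeurIPS}, 2017.
\bibitem{strohmer} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 2009.
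\bibitem{tropp} J. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.
\bibitem{tsiamis} A. Tsiamis and G. Pappas. Linear systems can be hard to learn. \emph{CDC}, 2021.
\bibitem{vardi} G. Vardi, G. Yehudai and O. Shamir. Learning a single neuron with bias using gradient descent. \emph{NeurIPS}, 2021.
\bibitem{yehudai} G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. \emph{COLT}, 2020.
\bibitem{ziemann} I. Ziemann and S. Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\end{thebibliography}}

\appendix
\section{Deterministic Convergence Results for SGD}
\begin{proof}[Proof of Theorem \ref{det}]
Let $w_\tau=\theta_\tau-\theta_\star$. The update is $w_{\tau+1}=w_\tau-\eta e_\tau x_{t_\tau}$, where
\[
e_\tau=\big(\phi(\theta_\tau^Tx_{t_\tau})-\phi(\theta_\star^Tx_{t_\tau})\big)\phi'(\theta_\tau^Tx_{t_\tau})=s_\tau\,w_\tau^Tx_{t_\tau}\quad\text{for some }s_\tau\in[\beta^2,1].
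\]
Expanding the square and using $\eta R\le1$ gives
\begin{align}
\|w_{\tau+1}\|^2\le\|w_\tau\|^2-\eta s_\tau(w_\tau^Tx_{t_\tau})^2\le\|w_\tau\|^2-\eta e_\tau^2.\label{fejer}
\end{align}
Averaging the first inequality over $t_\tau$ proves (a).

For (b), inequality \eqref{fejer} shows that on every sample path
\begin{align}
\|w_\tau\|\le r,\qquad e_\tau^2\le r^2R,\qquad\eta\sum_{\tau\ge0}e_\tau^2\le r^2.\label{path}
\end{align}
For $y\ge0$, write $\frac12(\phi(z)-y)^2=\frac12\phi(z)^2-y\phi(z)+\frac12y^2$. The first term has a $1$-Lipschitz derivative, and the second is concave with supergradient $-y\phi'(z)$. Let $\Lc=\ell_N^2/2$, and let $\nabla\Lc$ be the average of the sample gradients. It follows that
\begin{align}
\Lc(\theta_{\tau+1})\le\Lc(\theta_\tau)-\eta e_\tau\langle\nabla\Lc(\theta_\tau),x_{t_\tau}\rangle+\tfrac12\eta^2\gamma_+Re_\tau^2.\label{descent}
\end{align}
Let $T$ be the first exit time from $\Sc$. Put $\bar\ell=\ell_N(\theta_0)+\delta$, $V=\eta\gamma_+Rr^2\bar\ell^2$, and
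\[
Z_\tau=-\eta e_\tau\langle\nabla\Lc(\theta_\tau),x_{t_\tau}\rangle\one\{\tau<T\}.
\]
Given the past, $Z_\tau$ has mean $-\eta\|\nabla\Lc(\theta_\tau)\|^2\one\{\tau<T\}\le0$. Cauchy--Schwarz gives $\|\nabla\Lc\|\le\sqrt{\gamma_+}\,\ell_N$. By \eqref{path}, therefore, $\sum_\tau Z_\tau^2\le V$ and $Z_\tau^2\le\eta RV\le V/(4\lambda)$.

Set $s=\sqrt{\lambda/V}$. Then $|sZ_\tau|\le1/2$, so $M_j=\prod_{\tau<j}(1+sZ_\tau)$ is a nonnegative supermartingale. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $M_j\ge\exp(s\sum_{\tau<j}Z_\tau-\lambda)$. By the maximal inequality, with probability at least $1-e^{-\lambda}$ we have $\sup_jM_j\le e^\lambda$, and hence
\[
\sup_j\sum_{\tau<j}Z_\tau\le2\sqrt{\lambda V}\le\delta\bar\ell/4 .
\]
Suppose that $T<\infty$ on this event. Summing \eqref{descent} gives $\Lc(\theta_T)-\Lc(\theta_0)\le\delta\bar\ell/4+\delta^2/128<\delta\bar\ell/2$. By \eqref{path}, however, an exit requires $\ell_N(\theta_T)>\bar\ell$, which is an increase of $\Lc$ by more than $\delta\bar\ell/2$. Thus $\Pro(T=\infty)\ge1-e^{-\lambda}$.

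Finally, we may take $s_\tau=1$ when both neurons are active. So \eqref{overlap} and \eqref{fejer} give
\[
\E[\|w_{\tau+1}\|^2\one\{T>\tau+1\}]\le\E[\|w_{\tau+1}\|^2\one\{T>\tau\}]\le(1-\eta\gamma_-)\E[\|w_\tau\|^2\one\{T>\tau\}],
\]
and (b) follows by induction.
\end{proof}

\section{Properties of the Nonlinear State Equation}
The first item below is from \cite{oymak}. We include its short proof.

\begin{lemma}[Lipschitz and moment bounds]\label{basic}\leavevmode
\begin{itemize}
\item[(i)] $h_t$ is a $G_t$-Lipschitz function of $(u_0,\dots,u_{t-1})$, and $\E\|h_t\|^2\le\|B\|_F^2\sum_{j<t}\|A\|^{2j}\le nG_t^2$.
\item[(ii)] If $\mu G_t\le1$, then $\Pro(\|x_t\|^2>256D)\le e^{-100D}$ for every $D\ge d$.
\item[(iii)] If $\|A\|<1$, then the map $(u_t)_t\mapsto(h_t)_t$ is $\Lambda$-Lipschitz in $\ell_2$. After the inputs are extended to negative times, \eqref{state} has a stationary solution $(\tilde h_t)$ with $\|h_t-\tilde h_t\|\le\|A\|^t\|\tilde h_0\|$. The state $h_\infty:=\tilde h_0$ is an $L^2$ limit of $\Lambda$-Lipschitz functions of finitely many past inputs, and $\E\|h_\infty\|^2\le\|B\|_F^2/(1-\|A\|^2)$.
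\end{itemize}
\end{lemma}
\begin{proof}
Two trajectories satisfy $\|h_{t+1}-h'_{t+1}\|\le\|A\|\|h_t-h_t'\|+\|B\|\|u_t-u_t'\|$. Unrolling this and applying Cauchy--Schwarz gives the constant $G_t$. Taking $\ell_2$ norms in $t$ gives the constant $\Lambda$. By independence, $\E\|h_{t+1}\|^2\le\|A\|^2\E\|h_t\|^2+\|B\|_F^2$, which gives the moment bounds. In (ii), $x_t$ is $1$-Lipschitz and $\E\|x_t\|^2\le d$, so Lemma \ref{gauss} applies with deviation $15\sqrt D$. For the stationary solution, start the system from zero at time $-j$. By contraction, these solutions are Cauchy in $L^2$ as $j\to\infty$. Their limit has the stated properties because $G_\infty\le\Lambda$.
\end{proof}

We write $x_\infty=(\mu h_\infty,u_0)$. Its two blocks are independent.

\begin{lemma}[Excitation by the kink]\label{kink}
Let $\phi$ be the leaky ReLU with $0\le\beta<1$, and let $B$ be $k$-separated. Fix $h\in\R^n$ and put $m_i=a_i^Th/\|b_i\|$. For $u\sim\Nn(0,I_p)$,
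\[
\Sigma[\phi(Ah+Bu)]\succeq c(1-\beta)^2k^{-3/2}\bmn^2\operatorname{diag}(e^{-m_i^2}).
\]
\end{lemma}
\begin{proof}
The $i$th entry is $\|b_i\|\phi(m_i+g_i)$, where $g\sim\Nn(0,Q)$. Let $H_l$ be the orthonormal Hermite polynomials, and put $\alpha_l(m)=\E[\phi(m+g_1)H_l(g_1)]$. Since $\E[H_l(g_i)H_{l'}(g_j)]=Q_{ij}^l\one\{l=l'\}$,
\begin{align}
\Sigma[\phi(Ah+Bu)]=\sum_{l\ge1}D_lQ^{\odot l}D_l,\qquad D_l=\operatorname{diag}(\|b_i\|\alpha_l(m_i)),\label{herm}
\end{align}
where $Q^{\odot l}$ is the entrywise power. Every term is positive semidefinite, and $Q^{\odot l}\succeq I/2$ for $l\ge k$ by Gershgorin's theorem. The second derivative of $\phi$ is a point mass of size $1-\beta$ at zero. Two Gaussian integrations by parts therefore give, for $l\ge1$,
\[
\alpha_{l+2}(m)^2=\frac{(1-\beta)^2\varphi(m)^2H_l(m)^2}{(l+1)(l+2)}\ge\frac{(1-\beta)^2e^{-m^2}}{12\pi}\cdot\frac{H_l(m)^2}{l^2}.
\]
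It remains to show that $\sum_{l\ge k}H_l(m)^2/l^2\ge ck^{-3/2}$ for every $m$. Mehler's formula reads
\[
F(s):=\sum_{l\ge0}e^{-sl}H_l(m)^2=(1-e^{-2s})^{-1/2}\exp\Big(\frac{m^2}{1+e^s}\Big).
\]
Take $s=1/(100k)$. The exponential factor decreases in $s$, and $1-e^{-2/k}\ge0.86/k$. Hence $F(s)\ge\sqrt{43}\,F(1/k)$, and so $\sum_{l<k}H_l(m)^2\le eF(1/k)\le F(s)/2$. Using $z^{-2}\ge e^{-z}$ for $z>0$, we conclude that
\[
\sum_{l\ge k}\frac{H_l(m)^2}{l^2}\ge s^2\sum_{l\ge k}e^{-sl}H_l(m)^2\ge\frac{s^2F(s)}2\ge\frac{s^{3/2}}{2\sqrt2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{cov}]
We have $\Sigma[h_\infty]\succeq\E\,\Sigma[\tilde h_1\mid\tilde h_0]$, so the second claim follows from Lemma \ref{kink}. For the first, keep only the term $l=1$ of \eqref{herm}, an identity that does not use separation. For ReLU, $\alpha_1=\Phi$. This term is thus $PBB^TP\succeq\smn(B)^2P^2$ with $P=\operatorname{diag}(\Phi(m_i))$. Jensen's inequality gives $\E P^2\succeq q^2I$.
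\end{proof}

\begin{proof}[Proof of Lemma \ref{params}]
The general claims follow from $\Phi(m)\ge ce^{-m^2}$ and from Lemmas \ref{basic}(iii) and \ref{gauss}. Below we use Jensen's inequality in the form $\omega\ge\exp(-\max_i\E m_i^2)$.

(a) By stationarity, $M=\max_j\LL{h_{\infty,j}}$ satisfies $M\le M/2+\bmx$. Hence $\LL{a_i^Th_\infty}\le M/2\le\bmx$ and $\E m_i^2\le4$. Two trajectories satisfy $\|h_{t+1}-h'_{t+1}\|_\infty\le\frac12\|h_t-h'_t\|_\infty+\bmx\|u_t-u_t'\|$. Unrolling shows that $a_i^Th_t$ is a $\bmx$-Lipschitz function of the inputs, so $\kappa=2$ is admissible.

(b) The standard bound on Gaussian matrices gives $\|A\|\le3\alpha\le3/4$ with probability at least $1-e^{-n/2}$. Work on this event. Let $h'$ be the stationary state, under the same inputs, of the system in which row $i$ of $A$ is set to zero. Comparing one step of the two systems gives
\[
\LL{h_\infty-h'}\le\tfrac34\LL{h_\infty-h'}+\LL{a_i^Th'},
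\]
where the norms average over the inputs. Hence $\LL{a_i^Th_\infty}\le4\LL{a_i^Th'}=4\|M^{1/2}a_i\|$ with $M=\E[h'h'^T]$. The matrix $M$ depends only on the other rows. Whenever those rows form a matrix of norm at most $3/4$, we have $\tr M\le3n\bmx^2$. Given such rows, Gaussian concentration yields
\[
\|M^{1/2}a_i\|\le\alpha\sqrt{\tr M/n}\,(1+2\sqrt{\log n})
\]
with probability at least $1-n^{-2}$. A union bound gives $\max_i\E m_i^2\le C\alpha^2\log n$.
\end{proof}

\section{The Stationary ReLU Loss}\label{secland}
In this section we assume the hypotheses of Theorem \ref{relu}, normalized so that $\Lambda=\mu=1$. Fix a row $\theta_\star=(a,b)$ and write
\[
x=x_\infty=(h,u),\quad\sigma=\|b\|,\quad m=a^Th/\sigma,\quad g=b^Tu/\sigma,\quad z=\sigma(m+g),\quad y=\phi(z).
\]
Put $\ell(\theta)=\LL{\phi(\theta^Tx)-y}$. Lemma \ref{gauss} applies to $x$, and $\|\theta_\star\|\le\|A\|+\|B\|=1$. The numbers $q$, $\gamma$ and $\sigma^2$ all lie in $[2/\Gamma,1]$. Since $\Gamma\ge2$, absolute constants can be absorbed into powers of $\Gamma$.

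\begin{lemma}[Initial gap]\label{gap}
There are absolute constants $C_1,C_2$ such that the following holds with $\delta=\Gamma^{-C_2}$. If $\theta_0=(0,b_0)$, $\|b_0\|=\Gamma^{-C_1}$, and the angle $\vartheta$ between $b_0$ and $b$ is at most $2\pi/3$, then $\ell(\theta_0)\le\ell(0)-4\delta$.
\end{lemma}
\begin{proof}
The density of $z$ is at most $1/(2\sigma)$, and $\Pro(z>0)\ge q$. So $\Pro(z\ge q\sigma)\ge q/2$, and $\E y\ge q^2\sigma/2\ge\Gamma^{-3}$. Since $\var y\le1$, we get
\[
\Gamma^{-3}\le\ell(0)\le\E y+1\le2\Gamma^3\E y .
\]
Choose $M=C\sqrt{\log\Gamma}\ge1$ with $\E\phi(g-M)\le\Gamma^{-3}/2$. From $y\le\sigma\phi(m+M)+\phi(g-M)$ we obtain $\E[\sigma\phi(m+M)]\ge\E y/2$.

Let $s=\|b_0\|$. Write $\zeta=\theta_0^Tx=s(g\cos\vartheta+g'\sin\vartheta)$, where $g'$ is standard normal and independent of $(g,h)$. The event $F=\{M\le g\le2M\le g'\}$ is independent of $h$ and has probability at least $\Gamma^{-C}$. On $F$ we have $\zeta\ge sM$ if $\vartheta\le\pi/2$, and $\zeta\ge s(\sqrt3-1)M$ otherwise. In both cases $\zeta\ge s/2$. Also $y\ge\sigma\phi(m+M)$ on $F$. Hence, for an absolute constant $C'$,
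\[
\E[y\phi(\zeta)]\ge\tfrac s4\,\Pro(F)\E y\ge s\Gamma^{-C'}\ell(0).
\]
Take $C_1=C'+3$, so that $s\le\Gamma^{-C'}\ell(0)$. Then
\[
\ell(\theta_0)^2\le\ell(0)^2-2s\Gamma^{-C'}\ell(0)+s^2\le\ell(0)^2-s\Gamma^{-C'}\ell(0),
\]
and so $\ell(\theta_0)\le\ell(0)-s\Gamma^{-C'}/2$.
\end{proof}

\begin{lemma}[Error on the jointly active set]\label{land}
There is an absolute constant $C_3\ge C_2$ such that the following holds. Let $\theta=\theta_\star+w$ with $0<\|w\|\le2$, and suppose $\ell(\theta)\le\ell(0)-\delta$. Then
\[
\Big\|\min\Big\{\frac{|w^Tx|}{\|w\|},\ \phi(\theta_\star^Tx),\ \phi(\theta^Tx)\Big\}\Big\|_{L^2}\ge2\Gamma^{-C_3\kappa^2}.
\]
\end{lemma}
\begin{proof}
It suffices to show that the minimum is at least $\Gamma^{-C\kappa^2}$ with probability at least $\Gamma^{-C\kappa^2}$. Put $\zeta=\theta^Tx$ and $W=\min\{\phi(z),\phi(\zeta)\}$. Since $y\le|y-\phi(\zeta)|+W$, we have $\LL{W}\ge\delta$. The variable $W$ is a $3$-Lipschitz function of $x$, so Lemma \ref{gauss} gives
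\begin{align}
\Pro(W\ge\delta/2)\ge\pi_0:=c\delta^4.\label{joint}
\end{align}
Write $w=(v,e)$, $S=v^Th$ and $J=\max\{|S|,\|e\|\}$. Given $h$, the variable $w^Tx$ is $\Nn(S,\|e\|^2)$. By Lemma \ref{anti},
\begin{align}
\Pro(|w^Tx|<sJ\mid h)\le s\qquad\text{for }0<s\le1/2.\label{antic}
\end{align}

\emph{Case 1: $\Pro(J<\sigma/2)\le\pi_0/2$.} Taking $s=\pi_0/4$ in \eqref{antic} gives $\Pro(|w^Tx|<\pi_0\sigma/8)\le3\pi_0/4$. By \eqref{joint}, with probability at least $\pi_0/4$ we have both $W\ge\delta/2$ and $|w^Tx|/\|w\|\ge\pi_0\sigma/16$. This settles the case.

\emph{Case 2: $\Pro(J<\sigma/2)>\pi_0/2$.} Now $\|e\|<\sigma/2$ and $\Pro(|S|\le\sigma/2)>\pi_0/2$. Consider the event
\[
H=\{|S|\le\sigma,\ \ J\ge\sigma\sqrt\gamma\,\|w\|/4\},
\]
which depends only on $h$. We claim that $\Pro(H)\ge\pi_1:=\Gamma^{-C}$.

If $\|e\|\ge\|w\|/2$, then $H=\{|S|\le\sigma\}$ and the claim holds. Otherwise $\|v\|\ge\|w\|/2$. Since $\LL{S}\ge\sqrt\gamma\|v\|$, Lemma \ref{gauss} applied to $S/\|v\|$ gives $\Pro(|S|\ge\sqrt\gamma\|w\|/4)\ge c\gamma^2$. Hence $\Pro(|S|>\sigma)\ge c\gamma^2-\Pro(H)$. Choose a smooth function $f$ that vanishes on $[-\sigma/2,\sigma/2]$, equals $1$ outside $[-\sigma,\sigma]$, and has $|f'|\le4/\sigma$. The event $\{\sigma/2\le|S|\le\sigma\}$ is contained in $H$. The Poincar\'e inequality of Lemma \ref{gauss} therefore gives
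\[
\frac{\pi_0}2\big(c\gamma^2-\Pro(H)\big)\le\Pro(f(S)=0)\,\Pro(f(S)=1)\le\var f(S)\le\|v\|^2\E f'(S)^2\le\frac{64}{\sigma^2}\Pro(H).
\]
Rearranging proves the claim.

Next we bound $m$ from below. The variable $m+g$ is subgaussian with variance proxy $2\kappa^2$, and it is positive with probability at least $q$. Thus $\E m\ge-2\kappa\sqrt{\log(1/q)}$. For $M=C\kappa\sqrt{\log\Gamma}$ with $C$ large, the event $H'=H\cap\{m\ge-M\}$ then has probability at least $\pi_1/2$.

Let $e_\perp$ be the component of $e$ orthogonal to $b$. The event $F=\{g\ge2M+4,\ e_\perp^Tu\ge0\}$ is independent of $h$ and has probability at least $\pi_2:=\Gamma^{-C\kappa^2}$. On $H'\cap F$ we have $z\ge\sigma$ and
\[
\zeta=\sigma m+S+(b+e)^Tu\ge-M\sigma-\sigma+(\sigma-\|e\|)g\ge\sigma .
\]
Apply \eqref{antic} with $s=\pi_2/2$ to each $h$ in $H'$. It shows that, with probability at least $\pi_1\pi_2/4$, we have both $W\ge\sigma$ and $|w^Tx|/\|w\|\ge\pi_2\sigma\sqrt\gamma/8$.
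\end{proof}

\section{Properties of the Data Matrix}
\subsection{Short trajectories}
\begin{lemma}[Adapted rows with bounded densities]\label{small}
Let $N>d$ and $D\ge1$, and let $z_1,\dots,z_N\in\R^d$ be adapted to a filtration $(\mathcal G_t)$. Let $U\subset\R^d$ be a set such that, for each $w\in U$ and each $t$, the conditional density of $w^Tz_t$ given $\mathcal G_{t-1}$ is at most $D$. Put $\eps=(C_0D)^{-N/(N-d)}$ with $C_0=3315$. The following holds with probability at least $1-e^{-N}$. If $\max_t\|z_t\|^2\le256d$, then $\|w^Tz\|_N\ge\eps$ for every unit vector $w$ whose closed $\eps$-ball lies in $U$.
\end{lemma}
\begin{proof}
For $w\in U$ and $s>0$, we have $\E[e^{-(w^Tz_t)^2/s^2}\mid\mathcal G_{t-1}]\le\sqrt\pi Ds$. Iterating and applying Markov's inequality gives
\[
\Pro(\|w^Tz\|_N\le s)\le(e\sqrt\pi Ds)^N\le(5Ds)^N.
\]
Take $s=17\eps$ and a union bound over $U\cap\mathcal C_\eps$, where $\mathcal C_\eps$ is the net of Lemma \ref{net}. The failure probability is at most
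\[
(13/\eps)^d(85D\eps)^N=13^d(85/C_0)^N\le e^{-N}.
\]
For $w$ as in the statement, Lemma \ref{net} provides $w'\in U\cap\mathcal C_\eps$ with $\|(w-w')^Tz\|_N\le16\eps$. The triangle inequality completes the proof.
\end{proof}

\begin{theorem}[Smallest eigenvalue]\label{eig}
In the setting of Theorem \ref{main}, with probability at least $1-Ne^{-100d}-3e^{-N}$, we have $\max_t\|x_t\|^2\le256d$ and $\Sh\succeq(C\rho)^{-\chi}I$.
\end{theorem}
\begin{proof}
The norm bound follows from Lemma \ref{basic}(ii). Put $\nu=N/(N-d)$ and write $w=(v,e)\in\R^n\times\R^p$.

We first treat the states alone. In law, $Bu_{t-1}=\smn(B)g+g'$, where $g\sim\Nn(0,I_n)$ and $g'$ is an independent Gaussian vector. Given $h_{t-1}$ and $g'$, the entries of $\mu h_t$ are independent. Because $\phi$ is $\beta$-increasing, their densities are at most $\sqrt{\rho/(2\pi)}$. By Lemma \ref{cited}(i), if $\|v\|\ge1/2$, then $\mu v^Th_t$ has density at most $2\sqrt\rho$ given $u_0,\dots,u_{t-2}$. Lemma \ref{small} with $z_t=(\mu h_t,0)$ and $U=\{\|v\|\ge1/2\}$ gives
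\[
\|\mu v^Th\|_N\ge\eps_1\|v\|\quad\text{for all }v,\qquad\text{where }\eps_1=(2C_0\sqrt\rho)^{-\nu}.
\]
With probability at least $1-e^{-N}$, the Gaussian matrix $[u_1\dots u_N]$ has norm at most $\sqrt N+\sqrt p+\sqrt{2N}\le4\sqrt N$. Set $\lambda=\eps_1/16$. Every unit vector $w$ with $\|e\|\le\lambda$ then satisfies $\|w^Tx\|_N\ge\eps_1/2-4\lambda=\eps_1/4$.

If $\|e\|\ge\lambda/2$, then $w^Tx_t$ has density at most $1/\lambda$ given $u_0,\dots,u_{t-1}$. Apply Lemma \ref{small} with $z_t=x_t$ and $U=\{\|e\|\ge\lambda/2\}$. Its radius is $\eps_2=(\lambda/C_0)^\nu\le\lambda/2$, so $\|w^Tx\|_N\ge\eps_2$ for every unit vector $w$ with $\|e\|\ge\lambda$. Finally, $\eps_2\le\eps_1/4$ and $\eps_2^2=(16C_0)^{-2\nu}(4C_0^2\rho)^{-\nu^2}\ge(C\rho)^{-\chi}$.
\end{proof}

\subsection{Comparison with the stationary law}
\begin{lemma}[One function]\label{conc}
Let $\|A\|<1$, let $f:\R^d\to\R$ be $1$-Lipschitz, and let $T$ be a finite set of nonnegative times. For $s>0$, with probability at least $1-2e^{-s^2/2}$,
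\[
\big|\|f(x)\|_T-\LL{f(x_\infty)}\big|\le\frac{\mu\Lambda_F+(1+\mu\Lambda)(1+s)}{\sqrt{|T|}}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{basic}(iii), $F=\sqrt{|T|}\,\|f(x)\|_T$ is a $(1+\mu\Lambda)$-Lipschitz function of the inputs. Hence $|F-\E F|\le(1+\mu\Lambda)s$ with the stated probability, and $|\E F-\LL{F}|\le\sqrt{\var F}\le1+\mu\Lambda$. Replacing $h_t$ by $\tilde h_t$ turns $\LL{F}$ into $\sqrt{|T|}\,\LL{f(x_\infty)}$. This changes it by at most
\[
\mu\Big(\sum_{t\ge0}\E\|h_t-\tilde h_t\|^2\Big)^{1/2}\le\frac{\mu\|B\|_F}{1-\|A\|^2}\le\mu\Lambda_F.\qedhere
\]
\end{proof}

\begin{lemma}[Uniform comparison]\label{unif}
Let $\|A\|<1$, $\mu=1/\Lambda$, $0<\eps\le1$ and $N\ge C\eps^{-3}d$. Let $\psi:\R^3\to\R$ be $1$-Lipschitz for the $\ell_1$ norm. With probability at least $1-4e^{-c\eps^2N}$, every function $f(x)=\psi(w_1^Tx,w_2^Tx,w_3^Tx)$ with $\max_j\|w_j\|\le3$ satisfies $\big|\|f(x)\|_N-\LL{f(x_\infty)}\big|\le\eps$.
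\end{lemma}
\begin{proof}
Here $\mu\Lambda_F\le\sqrt n$ and $\E\|x_\infty\|^2\le d$. Lemma \ref{conc}, applied to the Euclidean norm, gives $\tr\Sh\le4d$ with probability at least $1-2e^{-cN}$. On this event, $M=\Sh+\E x_\infty x_\infty^T$ has trace at most $5d$.

If all $w_j$ lie in $3\,\mathcal C_{\eps/100}$, then $f$ is $18$-Lipschitz. By Lemma \ref{conc}, its deviation is at most $\eps/2$ except with probability $2e^{-c\eps^2N}$. There are at most $(1300/\eps)^{3d}$ such triples. Since $\eps^2N\ge Cd/\eps$, a union bound only changes the value of $c$.

For general $w_j$, Lemma \ref{net} gives $w_j'\in3\,\mathcal C_{\eps/100}$ with $\|M^{1/2}(w_j-w_j')\|\le3\sqrt5\,\eps/100$. Replacing all three vectors changes each of the two norms by at most $9\sqrt5\,\eps/100<\eps/4$.
\end{proof}

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{main}}
On the event of Theorem \ref{eig}, apply Theorem \ref{det}(a) to each row with $R=256d$ and $\gamma_-=(C\rho)^{-\chi}$. Sum over the rows. Since $\chi\ge1$, the factor $256$ can be absorbed into $C$. \qed

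\subsection{Proof of Theorem \ref{relu} and Corollary \ref{fewrelu}}
ReLU is positively homogeneous. Dividing $B$ and $B_0$ by $\Lambda$ and setting $\mu=1$ therefore leaves each $x_t$ unchanged, and divides $y_t$, $\Theta_\star$ and all iterates by $\Lambda$. So we may assume $\Lambda=\mu=1$, as in Appendix \ref{secland}. By Lemma \ref{cited}(iii), all rows of $B_0$ meet the angle condition with probability at least $1-ne^{-p/8}$.

Put $\eps=\Gamma^{-C_3\kappa^2}\le\delta$. Apply Lemma \ref{unif} to the two functions
\[
\psi_1(s_1,s_2,s_3)=\phi(s_1)-\phi(s_2),\qquad\psi_2(s_1,s_2,s_3)=\min\{|s_1|,\phi(s_2),\phi(s_3)\}.
\]
If the constant in $K$ is large enough, the lemma applies and the total failure probability is at most $8e^{-N/K}$. By Lemma \ref{basic}(ii), we also have $\max_t\|x_t\|^2\le R:=256(d+\log N)$ except with probability $e^{-100d}$. Work on these events. For a unit vector $w$, we have $w^Tx=\phi(w^Tx)-\phi(-w^Tx)$ and $\LL{w^Tx_\infty}\le\sqrt n$. The bound for $\psi_1$ thus gives $\Sh\preceq4nI$.

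Fix a row and define $\Sc$ as in Theorem \ref{det}(b), with $r=2$ and the $\delta$ of Lemma \ref{gap}. For $\theta\in\Sc$, the bound for $\psi_1$ and Lemma \ref{gap} give
\[
\ell(\theta)\le\ell(\theta_0)+\delta+2\eps\le\ell(0)-\delta .
\]
If $w=\theta-\theta_\star\ne0$, then Lemma \ref{land} and the bound for $\psi_2$ give
\[
\big\|\psi_2\big(w^Tx/\|w\|,\ \theta_\star^Tx,\ \theta^Tx\big)\big\|_N\ge\eps .
\]
This function vanishes unless both neurons are active, and it never exceeds $|w^Tx|/\|w\|$. Hence \eqref{overlap} holds with $\gamma_-=\eps^2\ge1/K$.

The assumed learning rate satisfies the condition of Theorem \ref{det}(b) with $\gamma_+=4n$ and $\lambda=\log(en/\xi)$. Let $\Ec$ be the intersection of the resulting events over the $n$ rows. Then $\Pro(\Ec)\ge1-\xi$, and summing the error bounds proves the theorem. The corollary follows by taking $\gamma=c\,\omega k^{-3/2}\bmn^2$ from Lemma \ref{cov} and using $q\ge c\,\omega$. \qed

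\subsection{Proof of Theorem \ref{lower}}
Take a row $\theta_\star=(a/\mu,b)$ that attains $q$. We have $\Pro(\theta_\star^Tx_t>0)=\E\Phi(a^Th_t/\|b\|)$. By Lemma \ref{basic}(iii), this is at most $q+\|A\|^t\sqrt n\,\Lambda/\bmn$. Since $1/(1-\|A\|)\le\Lambda/\bmn$, the expected number of times at which this neuron is active is at most $Nq+\sqrt n\,\Lambda^2/\bmn^2$.

Suppose it is active fewer than $d$ times. Choose $w\ne0$ orthogonal to $x_t$ at all those times. Almost surely $\theta_\star^Tx_t<0$ at the remaining times, so $\theta_\star+sw$ solves the same equations for all small $s$. Uniqueness therefore requires at least $d$ active times, and Markov's inequality gives the bound. \qed

\subsection{Proof of Theorem \ref{linear}}
Since $jp<n$, some unit vector $v$ is orthogonal to the columns of $B,AB,\dots,A^{j-1}B$. Then $v^Th_t=0$ for $t\le j$, and $v^Th_t=v^TA^jh_{t-j}$ for $t>j$. For $w=(v,0)$ it follows that $\eta w^T\Sh w\le\|A\|^{2j}$. Let $\Theta_0$ differ from $\Theta_\star$ by $w$ in one row. After $\tau$ steps, the mean error of this row is $(I-\eta\Sh)^\tau w$. Because $0\preceq\eta\Sh\preceq I$, the inequalities of Jensen and Bernoulli give
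\[
\E\|\Theta_\tau-\Theta_\star\|_F^2\ge w^T(I-\eta\Sh)^{2\tau}w\ge1-2\tau\eta w^T\Sh w\ge1-2\tau\|A\|^{2j},
\]
as required. \qed

\subsection{Proof of Theorem \ref{few}}
Note that $\mu\Lambda\le\mu\Lambda_F=\sqrt n$ and $\rho_k^{-1}=(1-\beta)^2k^{-3/2}\omega\mu^2\bmn^2\le1$. Let $T$ be the set of odd times in $\{1,\dots,N\}$, so that $|T|\ge N/2$. Let $\Fc_t=\sigma(u_0,\dots,u_t)$, with $\Fc_{-1}$ trivial.

\medskip
\noindent{\bf i) Conditional covariance:} For $t\in T$, the state $h_{t-1}$ is $\Fc_{t-2}$-measurable, and $u_t$ is centered and independent of $\Fc_{t-1}$. So $\E[x_tx_t^T\mid\Fc_{t-2}]$ is block diagonal, with input block $I_p$. By Lemma \ref{kink}, its state block is at least
\[
\frac{c}{\omega\rho_k}\operatorname{diag}\big(f_i(x_{t-1})^2\big),\qquad\text{where }f_i(\mu h,u)=\exp\Big(-\frac{(a_i^Th)^2}{2\|b_i\|^2}\Big).
\]
Each $f_i$ is $(\mu\bmn)^{-1}$-Lipschitz and has $\LL{f_i(x_\infty)}\ge\sqrt\omega$. Apply Lemma \ref{conc} to the times $T-1$ with $s=3\sqrt{\log N}$. The deviation is at most $C\sqrt{n\log N/N}/(\mu\bmn)$, which is at most $\sqrt\omega/2$ by the assumption on $N$. Take a union bound over $i$. With probability at least $1-N^{-2}$,
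\[
\sum_{t\in T}\E[x_tx_t^T\mid\Fc_{t-2}]\succeq\frac{cN}{\rho_k}I .
\]

\noindent{\bf ii) Truncation:} By Lemma \ref{basic}(i), $x_t$ is a $\sqrt n$-Lipschitz function of the inputs, and $\E\|x_t\|^2\le d$. Put $R=25d\log N$. Gaussian concentration gives $\Pro(\|x_t\|^2>R)\le N^{-8}$ and $\E\|x_t\|^4\le Cd^2$. By Cauchy--Schwarz, the variable
\[
\sum_{t\in T}\E\big[\|x_t\|^2\one\{\|x_t\|^2>R\}\mid\Fc_{t-2}\big]
\]
has mean at most $CdN^{-3}\le N^{-2}$. It is therefore at most $1$ with probability at least $1-N^{-2}$. Put $Y_t=x_tx_t^T\one\{\|x_t\|^2\le R\}$. Since $N/\rho_k$ exceeds a large constant, on these two events $\sum_{t\in T}\E[Y_t\mid\Fc_{t-2}]\succeq(cN/\rho_k)I$, with a smaller $c$.

\medskip
\noindent{\bf iii) Conclusion:} Apply Lemma \ref{cited}(ii) to $(Y_t)_{t\in T}$. Outside a further event of probability $d\exp(-cN/(\rho_kR))\le N^{-2}$, we get $\Sh\succeq\frac1N\sum_{t\in T}Y_t\succeq(c/\rho_k)I$. In addition, $\max_t\|x_t\|^2\le R$ except with probability $N^{-7}$. The failure probabilities sum to at most $1/N$. Theorem \ref{det}(a) with $\eta=1/R$, summed over the rows, completes the proof. \qed

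\section{Supplementary Statistical Results}
\begin{lemma}[Lipschitz images of Gaussians]\label{gauss}
Let $x$ be an $L^2$ limit of $1$-Lipschitz functions of standard Gaussian vectors.
\begin{itemize}
\item If $f$ is $1$-Lipschitz, then $\E e^{\lambda(f(x)-\E f(x))}\le e^{\lambda^2/2}$ for all real $\lambda$. In particular, $\var f(x)\le1$ and $\Pro(f(x)-\E f(x)\ge s)\le e^{-s^2/2}$ for $s\ge0$.
\item If $f$ has a bounded continuous gradient, then $\var f(x)\le\E\|\nabla f(x)\|^2$.
\item If $f$ is $3$-Lipschitz and $\LL{f(x)}\ge\delta$ with $0<\delta\le1$, then $\Pro(|f(x)|\ge\delta/2)\ge c\delta^4$.
\end{itemize}
\end{lemma}
\begin{proof}
The first two items are the Gaussian concentration and Poincar\'e inequalities \cite{blm}, and both pass to $L^2$ limits. The first item gives $\|f\|_{L^4}\le\LL{f}+C\le C\LL{f}/\delta$ in the setting of the third. Now apply the Paley--Zygmund inequality to $f^2$.
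\end{proof}

\begin{lemma}[Gaussian small ball]\label{anti}
If $X\sim\Nn(a,b^2)$ and $0<s\le1/2$, then $\Pro(|X|<s\max\{|a|,|b|\})\le s$.
\end{lemma}
\begin{proof}
The case $b=0$ is trivial. If $|b|\ge|a|$, the density is at most $1/(2|b|)$ everywhere. Otherwise, on $[-|a|/2,|a|/2]$ it is at most $|a|^{-1}\sup_{r>0}re^{-r^2/8}/\sqrt{2\pi}\le1/(2|a|)$.
\end{proof}

The next lemma is the random rounding construction of \cite{klartag,livshyts}.

\begin{lemma}[A net controlled by the trace]\label{net}
For $0<\eps\le1$, there is a set $\mathcal C_\eps\subset\R^d$ of at most $(13/\eps)^d$ vectors of norm at most $2$ with the following property. For every $M\succeq0$ and every $w$ with $\|w\|\le1$, some $w'\in\mathcal C_\eps$ satisfies $\|w-w'\|\le\eps$ and $(w-w')^TM(w-w')\le\eps^2\tr M/d$.
\end{lemma}
\begin{proof}
Take the points of $(\eps/\sqrt d)\mathbb Z^d$ of norm at most $2$. Their lattice cubes lie in the ball of radius $3$, whose volume is at most $(3\sqrt{2\pi e/d})^d$. This gives the cardinality. Round the coordinates of $w$ independently and without bias to adjacent lattice values. Then $\|w-w'\|\le\eps$ always holds, and the quadratic form has mean at most $\eps^2\tr M/d$.
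\end{proof}

\begin{lemma}[Quoted results]\label{cited}\leavevmode
\begin{itemize}
\item[(i)] \cite[Theorem 1.2]{rv} If $X_1,\dots,X_n$ are independent with densities at most $D$, and $\|v\|=1$, then $\sum_iv_iX_i$ has density at most $\sqrt2D$.
\item[(ii)] \cite[Theorem 3.1]{tropp} Let $(Y_j)$ be a finite adapted sequence of $d\times d$ matrices with $0\preceq Y_j\preceq RI$, and let $W$ be the sum of their conditional expectations given the past. For $a>0$,
\[
\Pro\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le a/2\ \text{ and }\ \lambda_{\min}(W)\ge a\Big)\le de^{-a/(8R)}.
\]
\item[(iii)] \cite[Lemma 2.2]{ball} If $v$ is uniform on the unit sphere of $\R^p$ and $b$ is a unit vector, then $\Pro(v^Tb\le-1/2)\le e^{-p/8}$.
\end{itemize}
\end{lemma}

\end{document}
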